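# A Three-Environment Threshold for Invariant Predictions from Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant prediction must separate the causal model from exponentially many competitors, some of which may be almost invariant by accident. We ask how small the least-squares coefficient-and-risk (LSCR) score of a noncausal model can be when the environments are slightly random. Starting from an arbitrary well-conditioned linear model with $p$ covariates and $O(\log p)$ causal parents, we rescale each non-parent by an independent random factor in each environment. Two environments then identify the causal coefficients almost surely, but a polynomial separation requires three. With three environments, the invariance margin over all $2^p$ subsets is at least $p^{-O(1)}$ with high probability. With two, its worst-case order is $p^{-\Theta(\log p)}$. Consequently, three environments give polynomial sample complexity for invariance-regularized regression, without a faithfulness assumption. In contrast, there are two-environment models in which every valid procedure needs $p^{\Omega(\log p)}$ observations to discover the only parent, although polynomially many suffice once a third environment is added.

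## 1. Introduction

Data from several environments can reveal the causes of a response, because the regression on its causal parents stays fixed while other regressions change (Peters et al., 2016). Fan et al. (2024) turn this principle into a penalized least-squares estimator. Zhang, Mazumder and Taeb (2026) require both coefficients and risks to be invariant, and measure the violation for a predictor set $S$ by a score $\mathsf I(S)$. They optimize this score by mixed-integer programming, either to estimate the causal model (Task 1) or to test whether a variable is a parent (Task 2).

Both tasks depend on the smallest score attained by a wrong model. In Task 1, it sets the critical penalty level $\gamma^\star$, which is absorbed into the constants of the finite-sample guarantees. In Task 2, it is the signal that the test must detect. Identifiability says that this minimum is positive. It does not say how large it is, and a minimum over $2^p$ subsets could be exponentially small even in a typical model.

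### 1.1. Gaps and our contributions

This leaves two questions:

- **(Q1)** If the environments are slightly random, how close to invariance can a noncausal model come?
- **(Q2)** How many environments are needed for this distance to be polynomial in the dimension?

We answer both in a smoothed model, in the sense of Spielman and Teng (2004). An adversary chooses the environments, and then the scales of the non-parents are perturbed at random. We study the *margin* $\mu_q$, the smallest ratio between the score of a set of at most $q$ predictors and the squared norm of its noncausal coefficients. Table 1 summarizes the results.

| | Two environments | $m+1\ge3$ environments |
|---|---|---|
| Union bound over subsets | $\mu_q\ge p^{-O(q)}$ | $\mu_q\ge p^{-O(q/m)}$ |
| Every model (Theorem 1) | $\mu_q\ge p^{-O(\log q)}$ | $\mu_q\ge p^{-2/m}q^{-O(1)}$ |
| Some model (Theorem 2, Example 1) | $\mu_q\le p^{-\Omega(\log q)}$ | $\mu_q\le O(p^{-2/m})$ |

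*Table 1. Bounds holding with probability 0.99 for $16\le q\le p$. The numbers of parents and environments, the condition number and the perturbation size are fixed.*

With three or more environments, the worst-case margin over all sets of size $q$ is therefore within a power of $q$ of the worst-case margin over single variables. With two environments, it is superpolynomially small as soon as $q\to\infty$. We transfer this dichotomy to both tasks, and show that for Task 2 it is information-theoretic.

Section 2 defines the model and Section 3 states the margin bounds. Sections 4 and 5 treat the two tasks. Section 6 covers graphs with random edge weights, and Section 7 lists open problems. Proofs are in the appendices.

### 1.2. Other related literature

**Identification and margins.** Peters et al. (2016) prove identifiability for several intervention schemes. Montagna and Locatello (2026) identify nonlinear graphs with fixed mechanisms from three environments. These are population statements. The closest finite-sample results, those of Fan et al. (2024), Zhang et al. (2026) and Patel (2026), take a separation parameter as given. Rothenhäusler et al. (2019) and Wang et al. (2024) avoid subset search by assuming additive interventions. We derive a separation while allowing arbitrary changes in the covariate mechanisms. To our knowledge, no earlier work gives such a bound or finds a gap between two and three environments for it.

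**Obstructions.** Uhler et al. (2013) show that strong faithfulness fails for most parameters of many Gaussian graphs, although faithfulness holds almost surely. Question (Q1) is the counterpart of their question for the invariance score. Goddard et al. (2022) obtain error bounds for invariant prediction from channel coding. Gu et al. (2025) prove that finding an invariant set is NP-hard. Our lower bound holds with unlimited computation.

**Smoothed analysis.** Beier and Vöcking (2006) obtain polynomial gaps among exponentially many solutions of binary programs with random linear objectives or constraints. Subset regressions are nonlinear in the selection variables and can have coefficients on many scales, so they need a different argument. Combining nets at several scales with small-ball estimates is familiar from random matrix theory (Rudelson and Zeitouni, 2016). Our encoding also uses an inequality of Lieb (1966), the Gaussian representation of permanents (McCullagh and Møller, 2006), and the dyadic blocks of Fenwick (1994).

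### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The principal submatrix of $G$ on $H$ is $G[H]$. Its permanent is $\operatorname{per}G[H]$, which equals one if $H$ is empty. Constants $C$ are absolute, and $C_\kappa,c_\kappa$ depend only on $\kappa$. Their values may change between occurrences. The letter $e$ always denotes an environment.

## 2. Setup: invariant predictions under random rescaling

### 2.1. Linear model and invariance score

Let $\mathcal E=\{0,1,\dots,m\}$, so that there are $m+1$ environments. As in Zhang et al. (2026), $X^e\in\mathbb R^p$ and $Y^e\in\mathbb R$ satisfy
$$
Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad \operatorname{supp}(\beta^\star)=S^\star,\qquad \varepsilon^e\perp X^e_{S^\star},\tag{1}
$$
where $\varepsilon^e$ is centered and its law does not depend on $e$. Put $s=|S^\star|$. Let $\beta^{e,S}\in\mathbb R^p$ and $\nu^{e,S}$ be the population least-squares coefficient and risk for the regression of $Y^e$ on $X_S^e$. We use the LSCR score with equal weights and the default risk weight of one:
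$$
\mathsf I(S)=\binom{m+1}{2}^{-1}\sum_{e<f}\Big[\|\beta^{e,S}-\beta^{f,S}\|^2+(\nu^{e,S}-\nu^{f,S})^2\Big].
$$
The pooled risk $\mathcal R(\beta)$ is the average over $e$ of $\mathbb E(Y^e-\beta^\top X^e)^2$. Hats denote empirical versions based on $n$ independent observations per environment.

**Definition 1 (Invariance margin).** Let $\mathsf W(S)=\max_e\|\beta^{e,S}_{S\setminus S^\star}\|^2$. For $1\le q\le p$, the margin $\mu_q$ is the largest $\mu\in[0,1]$ such that
$$
\mathsf I(S)\ge\mu\,\mathsf W(S)\qquad\text{for all }|S|\le q .
$$

The normalization is needed because a variable with a zero coefficient can be added to an invariant set without changing its score. The choice $q=p$ places no restriction on $S$.

### 2.2. Randomly rescaled environments

**Assumption 1 (Base model).** The vectors $(\bar X^e,Y^e)$ satisfy (1). Their second-moment matrices have all eigenvalues in $[1/\kappa,\kappa]$.

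**Assumption 2 (Random scales).** We observe $X_j^e=\bar X_j^e/g_j^e$, where $g_j^e=1$ for $j\in S^\star$. The other $g_j^e$ are independent, take values in $[1/2,2]$, and have densities bounded by some $\Lambda\ge1$.

The scales are drawn once, before sampling, and are not observed. They may, for example, be uniform on $[0.99,1.01]$. The perturbation preserves (1) and changes no correlation and no risk $\nu^{e,S}$. The observed second-moment matrices have eigenvalues in $[1/(4\kappa),4\kappa]$. We assume no faithfulness, no structural model for the covariates, and no relation between the base environments beyond (1).

## 3. The invariance margin with two and with three environments

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\eta\in(0,1)$ and $1\le q\le p$. The following hold with probability at least $1-\eta$ over the scales.*

1. *With at least three environments $(m\ge2)$,*
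$$
\mu_q\ge\Big(\frac{\eta}{2^sp}\Big)^{2/m}(2q)^{-C\log(2m\kappa\Lambda)} .
$$
2. *With two environments $(m=1)$,*
$$
\mu_q\ge\Big(\frac{\eta}{2^s}\Big)^{2}(2q)^{-C\log(2p\kappa\Lambda)} .
$$

Appendix A contains the proof. For fixed $m\ge2$, $\kappa$, $\Lambda$, $\eta$ and $s=O(\log p)$, the margin over all $2^p$ subsets is polynomial. The power of $p$ in part (1) cannot be improved.

**Example 1.** Let $S^\star=\varnothing$ and $\bar X_j^e=p^{-1/2}Y^e+\xi_j^e$, with independent standard Gaussian $Y^e,\xi_1^e,\dots,\xi_p^e$. Assumption 1 holds with $\kappa=3$. Take the scales uniform on $[1,2]$. The ratio $\mathsf I(\{j\})/\mathsf W(\{j\})$ is at most the squared range of $g_j^0,\dots,g_j^m$. For $t\le1$, this range is at most $t$ with probability at least $t^m$. Hence $\mu_q\le(x/p)^{2/m}$ with probability at least $1-\exp(-x)$, for $0<x\le p$.

The additional $\log p$ in the exponent of part (2) is also necessary.

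**Theorem 2.** *Fix $a\in(0,1/2]$. There are $c,p_0>0$, depending only on $a$, such that for $p\ge p_0$ and $16\le q\le p$ there is a centered Gaussian base model with*
$$
m=1,\qquad \kappa=4,\qquad S^\star=\{1\},\qquad p^{-a}\le\beta_1^\star\le 1,\qquad \mathsf I(\varnothing)\ge p^{-a}
$$
*and the following property. Let the scales of the non-parents be i.i.d. with any law on $[1/2,2]$. With probability at least $1-1/p$, some set $S\not\ni1$ with $|S|\le q$ satisfies*
$$
\mathsf I(S)\le p^{-c\log q}(\beta_1^\star)^2,\qquad \mathsf W(S)\ge(\beta_1^\star)^2,\qquad \mathcal R(\beta^{0,S})\le\mathcal R(\beta^\star)-2(\beta_1^\star)^2 .\tag{2}
$$
*In particular, $\mu_q\le p^{-c\log q}$.*

The proof is in Appendix B. The base model is fixed before the scales are drawn. It contains pools of variables from which one can assemble, for most draws, a set that nearly matches both coefficients and risks and predicts better than the parent.

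**Remark 1.** A heuristic count explains the threshold. A coefficient of size $b$ agrees across environments to precision $\tau$ with probability about $(\tau/b)^m$. Suppose we repair a discrepancy of size $\tau$ by adding one of $N$ candidate variables. Since the spectrum is bounded, a typical candidate has coupling at most about $N^{-1/2}$ to the variable being repaired. Its coefficient must then be at least about $\tau\sqrt N$, and this coefficient must itself be invariant. The choice gains a factor $N$ and the new constraint costs $N^{-m/2}$. Repeated repair from large pools pays only if $m<2$.

## 4. Task 1: invariance-regularized prediction without an identification assumption

Let $\mathcal P_{\kappa,q}$ be the class of centered Gaussian models (1) with at most $q$ parents whose joint covariance matrices have eigenvalues in $[1/(4\kappa),4\kappa]$. For $\alpha\in(0,1)$, put
$$
r_n^2=\frac{q\log(2p)+\log((m+1)/\alpha)}{n}.
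$$
The estimator of Zhang et al. (2026) is
$$
(\widehat\beta,\widehat S)\in\operatorname*{argmin}_{|S|\le q,\ \operatorname{supp}(\beta)\subseteq S}\ \widehat{\mathcal R}(\beta)+\gamma\,\widehat{\mathsf I}(S)+\lambda_n|S| .\tag{3}
$$
The next statement follows the basic-inequality argument of that paper and of Fan et al. (2024), with the dependence on the margin made explicit.

**Theorem 3.** *Consider a model in $\mathcal P_{\kappa,q}$ with $\mu_q>0$. Suppose that $r_n\le c_\kappa$ and*
$$
\gamma\ge\frac{16\kappa}{\mu_q},\qquad C_\kappa\gamma r_n^2\le\lambda_n\le\frac{\min_{j\in S^\star}|\beta_j^\star|^2}{48\kappa}.
$$
*Then $\widehat S=S^\star$ with probability at least $1-\alpha$.*

The proof is in Appendix C. Combine it with Theorem 1 for a Gaussian base model with $s\le q$, and fix $m\ge2$, $\kappa$, $\Lambda$, $\eta$ and $\alpha$. With suitable tuning, (3) recovers the parents from
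$$
n=O\Big((2^sp)^{2/m}\,q^{O(1)}\log (2p)\Big/\min_{j\in S^\star}|\beta_j^\star|^2\Big)
$$
observations per environment.

With two environments, $\mu_q>0$ almost surely, so $\beta^\star$ is still identified. In the model of Theorem 2, however, (2) shows that $\beta^\star$ does not minimize the population objective $\mathcal R(\beta)+\gamma\mathsf I(S)$ for any $\gamma\le p^{c\log q}$.

## 5. Task 2: the sample complexity of testing for causal parents

Call a set estimator *valid* if it is contained in $S^\star$ with probability at least $1-\alpha$ under every model in $\mathcal P_{\kappa,q}$. We use the statistic of Zhang et al. (2026) with a nonasymptotic threshold:
$$
\widehat S(\mathcal E)=\Big\{k:\ \min_{|S|\le q,\ k\notin S}\widehat{\mathsf I}(S)>C_0^2r_n^2\Big\},\tag{4}
$$
where $C_0$ depends only on $\kappa$ and is specified in Appendix C. For $k\in S^\star$, define
$$
\Delta_k=\min_{U\subseteq S^\star\setminus\{k\}}\mathsf I(U).
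$$
This is the signal that would be available if all non-parents were removed beforehand. The risk term matters here: without it, the empty set would have score zero.

**Theorem 4.**

1. *If $r_n\le c_\kappa$, then (4) is valid. Under any model in $\mathcal P_{\kappa,q}$, with probability at least $1-\alpha$ it contains every parent $k$ with $\mu_q\Delta_k\ge C_\kappa r_n^2$.*
2. *In the model of Theorem 2, fix scales for which a set as in (2) exists. Every estimator that is valid on $\mathcal P_{4,q}$ reports the parent with probability at most $\alpha+C\sqrt{n\,p^{-c\log q}}$.*

The proof is in Appendix C. To compare the two parts, take uniform scales on $[0.99,1.01]$ in the model of Theorem 2. For $q=p$, every valid procedure with power bounded away from $\alpha$ needs $p^{\Omega(\log p)}$ observations. For $q=\lceil\log p\rceil$, it needs $p^{\Omega(\log\log p)}$. Now add a third environment that repeats base environment $0$ with fresh scales. Then $\Delta_1\ge\frac23p^{-a}$, and by Theorem 1 the test (4) succeeds with $p^{O(1)}$ and $p^{1+a+o(1)}$ observations, respectively.

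## 6. Extension to random edge weights

Random rescaling is contained in a more familiar perturbation. Consider linear structural equation models satisfying (1) on a common directed acyclic graph of maximum degree $d$. In each environment, multiply every edge weight not pointing into $Y$, and the noise standard deviation of every covariate, by an independent factor $\exp(\xi)$ with $\xi\sim\mathcal N(0,\delta^2)$ and $0<\delta\le1$.

**Corollary 5.** *With probability at least $1-2\eta$, either some joint second-moment matrix has an eigenvalue outside $[1/\kappa,\kappa]$, or the bounds of Theorem 1 hold with $4\kappa$ in place of $\kappa$ and*
$$
\Lambda=C\max\Big\{\sqrt{2d+1}/\delta,\ \sqrt{\log(2(m+1)p/\eta)}\Big\}.
$$

The proof is in Appendix D. For fixed $m,\kappa,\delta,\eta$ and $s=O(\log p)$, the bound on the margin over all subsets is $p^{-O(\log p)}$ on every graph. On graphs of bounded degree with at least three environments, it is $p^{-O(\log\log p)}$.

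## 7. Discussion

Under random rescaling, two environments suffice for identification, and three are necessary and sufficient to guarantee a polynomial margin. Several questions remain. The factor $2^s$ comes from a union bound over the unperturbed parents, and we do not know the best dependence on $s$. The constants in the exponents of Theorems 1(2) and 2 do not match. Our lower bound concerns random rescaling, and we have not shown that it survives the richer perturbation of Section 6. Finally, our guarantees concern exact solutions of (3) and (4), and say nothing about the time needed to compute them.

## References

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 855–881.

Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *The Annals of Statistics* 52, 2268–2292.

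Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24, 327–336.

Goddard, A., Xiang, Y. and Soloveychik, I. (2022). Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362.

Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Lieb, E. H. (1966). Proofs of some conjectures on permanents. *Journal of Mathematics and Mechanics* 16, 127–134.

McCullagh, P. and Møller, J. (2006). The permanental process. *Advances in Applied Probability* 38, 873–888.

Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

Patel, R. (2026). What environment invariance identifies: minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609.

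Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society, Series B* 78, 947–1012.

Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019). Causal Dantzig. *The Annals of Statistics* 47, 1688–1722.

Rudelson, M. and Zeitouni, O. (2016). Singular values of Gaussian matrices and permanent estimators. *Random Structures & Algorithms* 48, 183–212.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51, 385–463.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics* 41, 436–463.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.

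Zhang, X., Mazumder, R. and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

## Appendix A. Proof of Theorem 1

Throughout this appendix, $\bar m=m+1$.

### A.1. Preliminary results

**Lemma 6.** *Let $G$ be a real positive semidefinite matrix.*

1. *For disjoint $H,H'$, $\operatorname{per}G[H\cup H']\ge\operatorname{per}G[H]\operatorname{per}G[H']\ge0$.*
2. *If $G\succeq yy^\top$, then $\operatorname{per}G[H]\ge|H|!\prod_{i\in H}y_i^2$.*
3. *If $G\preceq I$ and $0\le x\le1/2$, then $\sum_Hx^{|H|}\operatorname{per}G[H]\le\exp(2x\operatorname{tr}G)$.*

*Proof.* Part (1) is the inequality of Lieb (1966). The permanent of an $h\times h$ matrix $B$ equals $v^\top B^{\otimes h}v$, where $v$ is the normalized symmetrization of the tensor product of the $h$ coordinate vectors. It is therefore monotone on positive semidefinite matrices, which gives (2). For (3), let $\xi$ be a circular complex Gaussian vector with covariance $G$. Wick's formula gives $\operatorname{per}G[H]=\mathbb E\prod_{i\in H}|\xi_i|^2$. The sum is thus
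$$
\mathbb E\prod_i(1+x|\xi_i|^2)\le\mathbb E\exp(x\|\xi\|^2)=\det(I-xG)^{-1}\le\exp(2x\operatorname{tr}G).\qquad\square
$$

**Lemma 7.** *Let $g^0,\dots,g^m\in[1/2,2]$ be independent, with densities at most $\Lambda$, where $\Lambda\ge1$. For real $b^0,\dots,b^m$ and $\lambda>0$,*
$$
\mathbb E\exp\Big(-\frac1\lambda\sum_{e=1}^m|g^eb^e-g^0b^0|\Big)\le\Big(\frac{16m\Lambda\lambda}{\max\{\lambda,\max_e|b^e|\}}\Big)^m .
$$

*Proof.* Put $a=\max_e|b^e|$. We may assume $a>\lambda$. If every $|b^e|\ge a/8$, condition on $g^0$. The expectation factorizes, and each factor is at most $2\Lambda\lambda/|b^e|\le16\Lambda\lambda/a$. Otherwise one of the numbers $|g^eb^e|$ is at most $a/4$ and another is at least $a/2$. The sum is then at least $a/4$, and we use $\exp(-x)\le(m/x)^m$. $\square$

### A.2. A uniform bound for subset regressions

Let $\mathcal V=[p]\setminus S^\star$. Let $Q^e$ be deterministic symmetric matrices indexed by $\mathcal V$ with $K^{-1}I\preceq Q^e\preceq I$, and let $c^e\in\mathbb R^{\mathcal V}$ be deterministic. For $T\subseteq\mathcal V$, define
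$$
b^{e,T}=Q^e[T]^{-1}c_T^e,\qquad D(T)^2=\max_e\sum_{j\in T}\big(g_j^eb_j^{e,T}-g_j^0b_j^{0,T}\big)^2 .
$$
Set $\epsilon=(\eta/p)^{1/m}$, $F=\exp(24)\,m^3\Lambda K$, and
$$
A=\exp(7)F^2\quad(m\ge2),\qquad A=\exp(19)F^2p^2\quad(m=1).
$$

**Lemma 8.** *With probability at least $1-\eta$, every $T$ with $|T|\le q$ satisfies*
$$
D(T)\ge\frac{\epsilon\,A^{-\log_2(2q)}}{Kq^{3/2}\sqrt{\bar m}}\,\max_e\|b^{e,T}\| .
$$

*Proof.* We attach to each $T$ a deterministic description of some of its coefficients. We then take a weighted union bound over descriptions. Ties are broken by any fixed rule.

For $B\subseteq\mathcal V$, let
$$
G_B=\frac1{\bar m}\sum_eQ^e_{\mathcal V,B}Q^e_{B,\mathcal V}.
$$
Then $0\preceq G_B\preceq I$ and $\operatorname{tr}G_B\le|B|$. Put $w(j,i)=(G_{\{j\}})_{ii}$, so that $\sum_iw(j,i)\le1$. Put $\bar c_j=\max_e|c_j^e|$.

Fix $T$ for which the $b^e=b^{e,T}$ are not all zero. Extend them by zero outside $T$, and let $a_i=\max_e|b_i^e|$. Let $j_0$ maximize $\bar c_j$ over $T$. Then
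$$
0<\max_e\|b^e\|\le K\sqrt q\,\bar c_{j_0}.\tag{5}
$$
Define the thresholds
$$
\sigma_r=\frac{\epsilon\,\bar c_{j_0}}{q\sqrt{\bar m}}\,A^{-r},\qquad r\ge0 .
$$
Since $c_{j_0}^e=\sum_{i\in T}Q_{j_0i}^eb_i^e$, there are $e$ and $j_1\in T$ with $|Q^e_{j_0j_1}|a_{j_1}\ge\bar c_{j_0}/q$. Possibly $j_1=j_0$. Hence
$$
w(j_0,j_1)\,a_{j_1}^2\ge\sigma_0^2/\epsilon^2 .\tag{6}
$$

***Step I. Explore the influential variables.*** We grow a list $j_1,j_2,\dots$, starting from $J_0=(j_1)$. Let $n_t$ be the largest power of two dividing $t$, and let $B_t=\{j_{t-n_t+1},\dots,j_t\}$.

Sweep $r\ge1$ starts from the list $J_{r-1}$. It performs steps $t=1,2,\dots$ for as long as the current list has at least $t$ entries. At step $t$, choose an inclusion-maximal set $H=H_{r,t}$ of unlisted indices such that
$$
\operatorname{per}G_{B_t}[H]\prod_{i\in H}a_i^2\ge(\sigma_r^2/n_t)^{|H|},\tag{7}
$$
and append it in increasing order. The empty set satisfies (7). Every appended index lies in $T$, so the sweep ends with a list $J_r\subseteq T$ of some length $k_r\le q$.

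We claim that every set $H'$ of indices still unlisted after step $t$ of sweep $r$ satisfies
$$
\|Q^e_{B_t,H'}b^e_{H'}\|\le4\sigma_r\sqrt{\bar m|H'|/n_t}\qquad\text{for all }e.\tag{8}
$$
By maximality and Lemma 6(1), no nonempty set of such indices satisfies (7). Take a unit vector $x\in\mathbb R^{B_t}$ and put $y=Q^e_{\mathcal V,B_t}x$, so that $G_{B_t}\succeq yy^\top/\bar m$. Apply Lemma 6(2) to the $h$ unlisted indices with the largest values of $a_i|y_i|$. Since $h!\ge(h/4)^h$, the $h$th largest value is at most $2\sigma_r\sqrt{\bar m/(n_th)}$. Summing over $h\le|H'|$ bounds $|\sum_{i\in H'}y_ib_i^e|$ by the right side of (8). Taking the supremum over $x$ proves the claim.

***Step II. Stop when the list grows slowly.*** Choose $u\ge1$ so that $r=u-1$ maximizes $2^{-r}k_r$ over $r\ge0$. Since $k_0=1$,
$$
u\le\log_2(2q),\qquad k_r\le2^{r-u+1}k_{u-1}\quad\text{for all }r.
$$
Write $J=J_u$, $k=k_u$, $\tau=\sigma_u/\sqrt k$ and $M=\sum_{r=0}^{u-1}k_r$. Then
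$$
k\le2M,\qquad \sum_{r=1}^uk_r\le3M.\tag{9}
$$

Let $z^e=Q^e_{J,T\setminus J}b^e_{T\setminus J}$. For $t\le k$, the block $B_t$ is the same in every sweep $r\ge u$. Apply (8) in sweep $r$ to $J_{r+1}\setminus J_r$. Applying it also to $T\setminus J_r$ shows that the remainder vanishes as $r\to\infty$. Since $k_{r+1}\le4\cdot2^{r-u}k$ and $A\ge3$,
$$
\|z^e_{B_t}\|\le\sum_{r\ge u}4\sigma_r\sqrt{\bar mk_{r+1}/n_t}\le16\,\tau k\sqrt{\bar m/n_t}.
$$

The binary expansion of $k$ partitions $J$ into blocks $B_t$ whose sizes are distinct powers of two. For a block of size $\ell$, the ball of radius $16\tau k\sqrt{\bar m/\ell}$ in $\mathbb R^\ell$ has a $\tau\sqrt{\bar m\ell}$-net with at most $(33k/\ell)^\ell$ points. Summing over the blocks,
$$
\sum\ell\log(33k/\ell)\le k\log33+\sum\sqrt{\ell k}\le7k .
$$
So there is a set $\mathcal Z$, determined by $J$ and $\tau$, with $|\mathcal Z|\le\exp(7\bar mk)\le\exp(14mk)$, that contains a tuple $\widehat z=(\widehat z^e)_e$ with $\|\widehat z^e-z^e\|\le\tau\sqrt{\bar mk}$ for all $e$.

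Put $\widehat b^e=Q^e[J]^{-1}(c_J^e-\widehat z^e)$ and $\lambda=K\sqrt{\bar m}\,\tau$. The normal equations on $J$ read $Q^e[J]b^e_J=c^e_J-z^e$. Therefore
$$
\|\widehat b^e-b^e_J\|_1\le\lambda k .\tag{10}
$$
The *history* of $T$ is $\omega=(j_0,j_1,u,(H_{r,t})_{r\le u,\,t\le k_r})$, and its *description* is $(\omega,\widehat z)$. Neither depends on the scales. The history determines $J$, $\tau$ and $\mathcal Z$. The description determines the $\widehat b^e$.

***Step III. Weight the histories.*** Define
$$
\pi(\omega)=w(j_0,j_1)\prod_{r=1}^u\bigg\{\exp(-4k_r)\prod_{t=1}^{k_r}\Big(\frac{n_t}{2k_r}\Big)^{|H_{r,t}|}\operatorname{per}G_{B_t}[H_{r,t}]\bigg\}.
$$
Fix $j_0,j_1,u$ and $k_1,\dots,k_u$, and sum over the sets $H_{r,t}$, beginning with the last. Each block is determined by earlier choices. By Lemma 6(3), step $(r,t)$ contributes a factor at most $\exp(n_t^2/k_r)$. Moreover,
$$
\sum_{t\le k_r}n_t^2\le\sum_{v:\,2^v\le k_r}4^v\frac{k_r}{2^v}\le2k_r^2 .
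$$
The total weight of the histories with a given $j_0$ is therefore at most $\sum_{u\ge1}\big(\sum_{\ell\ge1}\exp(-2\ell)\big)^u\le1$. The same computation applies to
$$
\pi'(\omega)=p^{-k}\prod_{r=1}^u\exp(-4k_r),
$$
on assigning a factor $1/p$ to each listed index and using $\sum_Hp^{-|H|}\le\exp(1)$. Thus
$$
\pi(\omega)\le1,\qquad\sum_\omega\pi(\omega)\le p,\qquad\sum_\omega\pi'(\omega)\le p .\tag{11}
$$

Now multiply (6) and all the inequalities (7) in the history of $T$. Including its factor $n_t/(2k_r)$, an index appended in sweep $r$ contributes
$$
\sigma_r^2/(2k_r)\ge\tau^2A^{2(u-r)}/2 .
$$
The first index contributes at least $\tau^2A^{2u}/\epsilon^2$. The sum of $u-r$ over $J$, with $r=0$ for the first index, equals $M$. By (9),
$$
\pi(\omega)\prod_{j\in J}\Big(\frac{a_j}{\tau}\Big)^2\ge\epsilon^{-2}A^{2M}\,2^{-k}\exp(-12M)\ge\epsilon^{-2}A^{2M}\exp(-14M).\tag{12}
$$

***Step IV. Bound the probability of one description.*** Define the event
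$$
\mathcal A(\omega,\widehat z)=\Big\{\sum_{j\in J}\sum_{e=1}^m|g_j^e\widehat b_j^e-g_j^0\widehat b_j^0|\le5m\lambda k\Big\}.
$$
If $D(T)\le\sigma_u$, this event occurs, by Cauchy–Schwarz, (10) and $g_j^e\le2$.

Let $\widehat a_j=\max\{\lambda,\max_e|\widehat b_j^e|\}$. Markov's inequality, independence over $j$ and Lemma 7 give
$$
\mathbb P(\mathcal A)\le\exp(5mk)\prod_{j\in J}(16m\Lambda\lambda/\widehat a_j)^m .
$$
We have $a_j\le\widehat a_j\big(1+\lambda^{-1}\sum_e|\widehat b_j^e-b_j^e|\big)$. By (10) and the arithmetic–geometric mean inequality, $\prod_Ja_j\le(3m)^k\prod_J\widehat a_j$. Combining these bounds with the size of $\mathcal Z$, and then using (9) and (12), yields
$$
|\mathcal Z|\,\mathbb P(\mathcal A)\le\Big[F^k\prod_{j\in J}\frac{\tau}{a_j}\Big]^m\le\frac\eta p\,\pi(\omega)^{m/2}\Big(\frac{\exp(7)F^2}{A}\Big)^{mM}.\tag{13}
$$

***Step V. Sum over descriptions.*** If $m\ge2$, then $\pi^{m/2}\le\pi$, so (13) is at most $\eta\pi(\omega)/p$. This is the only use of the third environment. If $m=1$, then (13) is at most $(\eta/p)(p^2\exp(12))^{-M}$, which is at most $\eta\pi'(\omega)/p$ by (9).

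Sum over the distinct descriptions that arise from at least one $T$. Each history has at most $|\mathcal Z|$ of them. By (11), the union of their events has probability at most $\eta$. Outside this union, every $T$ under consideration satisfies $D(T)>\sigma_u$. The lemma follows from (5) and $u\le\log_2(2q)$. $\square$

### A.3. Proof of the theorem

Fix $U\subseteq S^\star$. In each base environment, take the residuals of the non-parents after linear projection on $\bar X_U^e$. Let $\kappa Q^e$ be their second-moment matrix, and let $\kappa c^e$ be their vector of cross-moments with $Y^e$. Schur complements inherit the eigenvalue bounds of Assumption 1, so we may take $K=\kappa^2$.

By block inversion, $\beta_j^{e,U\cup T}=g_j^eb_j^{e,T}$ for $j\in T\subseteq\mathcal V$. Hence
$$
\mathsf I(U\cup T)\ge D(T)^2/m^2,\qquad\mathsf W(U\cup T)\le4\max_e\|b^{e,T}\|^2 .
$$
Apply Lemma 8 with $2^{-s}\eta$ in place of $\eta$ to each of the $2^s$ sets $U$. With probability at least $1-\eta$,
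$$
\mu_q\ge\Big(\frac{\eta}{2^sp}\Big)^{2/m}\frac{(2q)^{-2\log_2A}}{4m^2\bar m\,\kappa^4q^3}.
$$
Substituting the two values of $A$ proves both parts. $\square$

## Appendix B. Proof of Theorem 2

Let $R$ be the largest power of two with $R^{15}\le p^a$. Put
$$
N=R^6,\qquad\theta=R^{-4},\qquad L=\lfloor\tfrac14\log_2q\rfloor\ge1 .
$$
All statements below are for sufficiently large $p$, uniformly in $q$.

***Step I. Construct the pools.*** Take $L$ rooted trees, indexed by $h=1,\dots,L$. The nodes of each tree are the finite sequences $v$ of positive integers with sum $|v|\le L$. The root is the empty sequence. For $1\le t\le L-|v|$, the $t$th child of $v$ is obtained by appending $t$. Each tree has $2^L$ nodes.

Give node $v$ of tree $h$ the size $u_v=R^{-(6+h+|v|)/2}$, and write $u_h$ for the size of the root. There are $2^{i-1}$ nodes with $|v|=i\ge1$, so
$$
\sum_{v\text{ in tree }h}u_v^2\le2u_h^2 .\tag{14}
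$$
Let $\chi_t=2\theta R^{1-t/2}$. If $w$ is the $t$th child of $v$, then
$$
\chi_tu_w=2\theta R^{1-t}u_v,\qquad\chi_tu_v\le u_w .\tag{15}
$$

Each node $v$ has its own pool $P_v$ of $N$ covariates, identified with $[N]$. This uses $L2^LN\le\sqrt q\,p^{1/5}\le p-1$ covariates. Covariate $1$ is the parent. The remaining covariates are standard Gaussian and independent of everything else.

Form an $N\times N$ sign matrix $H$ from $N/2$ columns of a Hadamard matrix of order $N$ together with their negatives. Then $\|H\|=\sqrt{2N}$. Use as *labels* the midpoints of the $2R$ equal subintervals of $[-1,1]$. Give column $i$ a label $\ell_i$, so that opposite columns share a label and all labels are equally frequent. For every row $j$ and every label, exactly $R^5/4$ columns $i$ have that label and $H_{ji}=1$.

***Step II. Define the base model.*** The parent is uncorrelated with the other covariates. It has variance $1$ in environment $0$ and variance $3$ in environment $1$. Let
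$$
Y^e=\tfrac12u_1X_1^e+\varepsilon^e,\qquad\varepsilon^e\sim\mathcal N(0,1-u_1^2/4),\qquad\varepsilon^e\perp X_1^e .
$$
Thus $\operatorname{Var}Y^0=1$ and $\operatorname{Var}Y^1=1+u_1^2/2$. Since $u_1^2=R^{-7}$, the stated bounds on $\beta_1^\star=u_1/2$ and $\mathsf I(\varnothing)=u_1^4/4$ hold.

In environment $0$, the pool variables have covariance matrix $I$. Each $j\in P_v$ has covariance $c_j^0=u_v$ with $Y^0$.

In environment $1$, they have covariance matrix $I+B$, and covariance vector $c^1$ with $Y^1$. These are defined as follows, with all other entries of $B$ equal to zero.

- If $v$ is a root and $j\in P_v$, then $B_{jj}=\ell_j/2$ and $c_j^1=(1+\ell_j/2)u_v$.
- If $w$ is the $t$th child of $v$, $j\in P_v$ and $i\in P_w$, then $B_{ji}=B_{ij}=\chi_tH_{ji}\ell_i$ and $c_i^1=u_w+\chi_t\ell_iu_v$.

For fixed $t$, the blocks joining a node to its $t$th child occupy distinct block rows and distinct block columns. The off-diagonal part of $B$ therefore has norm at most $2\sum_t\chi_t\sqrt{2N}=O(R^{-1/2})$. By (14) and (15), $\|c^e\|^2\le4N\sum_vu_v^2=O(1/R)$.

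Each joint covariance matrix is thus within $o(1)$ in operator norm of a diagonal matrix with entries in $[1/2,3]$. The Gaussian model exists, and Assumption 1 holds with $\kappa=4$. After any admissible rescaling, the eigenvalues lie in $[1/9,7]$.

***Step III. Find good variables.*** Let $\zeta_j=g_j^0/g_j^1$, and call $j$ *good* if $|\zeta_j-1|\le\theta$. Split $[1/2,2]$ into $3/\theta$ equal intervals. Two i.i.d. scales fall in the same interval with probability at least $\theta/3$, and in that case $j$ is good.

Fix a pool, a row $j$ and a label. The probability that the pool has no good $i$ with that label and $H_{ji}=1$ is at most $\exp(-R/12)$. There are at most $2Rp$ such triples. With probability at least $1-1/p$, a good variable is therefore available for all of them. We work on this event.

***Step IV. Match the coefficients.*** We select one good variable $j(v)$ from each pool, and let $S$ be the selected set. Then $|S|=L2^L\le q$. Whenever $w$ is a child of $v$, we require $H_{j(v)j(w)}=1$. By Step III, all labels can be chosen freely. The root labels are fixed in Step V, and the present step works for any choice of them.

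Define $x$, supported on $S$, by $x_{j(v)}=\zeta_{j(v)}u_v$. The observed coefficients would agree exactly if $x$ were the base coefficient vector in environment $1$. Let $\rho=((I+B)x-c^1)_S$ be the error in the corresponding normal equations. If $w_1,w_2,\dots$ are the children of $v$, then by (15),
$$
\rho_{j(v)}=y_v+\sum_{t=1}^{L-|v|}2\theta R^{1-t}u_v\,\ell_{j(w_t)}\zeta_{j(w_t)} .\tag{16}
$$
For a root, $y_v=(1+\ell_{j(v)}/2)(\zeta_{j(v)}-1)u_v$. If $v$ is the $t'$th child of $v'$, then
$$
y_v=(\zeta_{j(v)}-1)u_v+\chi_{t'}\ell_{j(v)}(\zeta_{j(v')}-1)u_{v'} .
$$
In both cases $|y_v|\le2\theta u_v$, and $y_v$ is known before the children of $v$ are selected.

Work down each tree, selecting the children of each node in order. Suppose the partial sum in (16) before term $t$ has absolute value at most $2\theta R^{1-t}u_v$. Every point of $[-1,1]$ is within $1/(2R)$ of a label, and $1/(2R)+\theta\le1/R$. Some label therefore reduces the bound to $2\theta R^{-t}u_v$. For every node $v$ of tree $h$, we obtain
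$$
|\rho_{j(v)}|\le2\theta R^{-(L-|v|)}u_v\le2\theta R^{-L/2}u_h .
$$
Summing squares gives $\|\rho\|\le\psi u_1$, where $\psi=(2/R)^{L/2}$.

Let $b$ be the base least-squares coefficient vector on $S$ in environment $1$. Then $\|b-x\|\le4\psi u_1$. For $j=j(v)$, we have $\beta_j^{0,S}=g_j^0u_v=g_j^1x_j$ and $\beta_j^{1,S}=g_j^1b_j$. Hence
$$
\|\beta^{1,S}-\beta^{0,S}\|\le8\psi u_1 .\tag{17}
$$

***Step V. Match the risks.*** Let $x^{(h)}$ be the restriction of $x$ to tree $h$, and put
$$
\Phi_h=x^{(h)\top}(I+B)x^{(h)}-\sum_{v\text{ in tree }h}u_v^2 .
$$
By (14) and (15), the off-diagonal terms contribute $O(\theta u_h^2)$. Replacing the $\zeta_j$ by one in the diagonal terms has an effect of the same order. So if the root has label $\ell$, then
$$
|\Phi_h-\ell u_h^2/2|\le C\theta u_h^2,
$$
whatever the later selections in that tree.

Process the trees in order. Suppose $|u_1^2/2-\sum_{i<h}\Phi_i|\le u_h^2/2$, which holds for $h=1$. A suitable label for root $h$ then gives
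$$
\Big|\frac{u_1^2}2-\sum_{i\le h}\Phi_i\Big|\le\Big(\frac1{4R}+C\theta\Big)u_h^2\le\frac{u_h^2}{2R}.
$$
This is the hypothesis for the next tree. The final discrepancy is at most $u_1^2R^{-L}/2$.

The two risks are $\nu^{0,S}=1-\sum_vu_v^2$ and $\nu^{1,S}=1+u_1^2/2-b^\top(I+B)b$. Since $\|x\|\le Cu_1$ and $\|b-x\|\le4\psi u_1$,
$$
|\nu^{1,S}-\nu^{0,S}|\le C\psi u_1^2 .\tag{18}
$$

***Step VI. Combine the bounds.*** By (17) and (18),
$$
\mathsf I(S)\le C\psi^2u_1^2\le R^{-L/2}u_1^2/4 .
$$
Since $R>p^{a/15}/2$ and $L\ge\frac18\log_2q$, this is the first inequality in (2). The first root alone gives $\mathsf W(S)\ge u_1^2/4$. Finally, (17) and (18) give $\mathcal R(\beta^{0,S})\le1-u_1^2+o(u_1^2)$, whereas $\mathcal R(\beta^\star)=1-u_1^2/4$. $\square$

## Appendix C. Proofs of results in Sections 4 and 5

### C.1. Preliminary results

Fix a model in $\mathcal P_{\kappa,q}$, and let $\Sigma^e=\mathbb E X^eX^{e\top}$. The quantity $\sqrt{\mathsf I(S)}$ is a seminorm of $(\beta^{e,S},\nu^{e,S})_e$. If each of these pairs moves by at most $x$ in Euclidean norm, then $\sqrt{\mathsf I(S)}$ changes by at most $2x$.

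**Lemma 9.** *For $|S|\le q$ and $\operatorname{supp}(\beta)\subseteq S$,*
$$
\mathsf I(S)\ge\frac{\mu_q}{(13\kappa)^2}\,\mathsf I(S\cap S^\star),\qquad\mathcal R(\beta)-\mathcal R(\beta^\star)\ge\frac{\|\beta-\beta^\star\|^2}{12\kappa}-8\kappa\,\mathsf W(S).
$$

*Proof.* Put $U=S\cap S^\star$. The vector $\beta^{e,U}$ is the $\Sigma^e$-orthogonal projection of $\beta^{e,S}$ on the vectors supported in $U$. Therefore
$$
y_e^2:=\|\beta^{e,S}-\beta^{e,U}\|_{\Sigma^e}^2=\nu^{e,U}-\nu^{e,S}\le4\kappa\min\{\mathsf W(S),1\}.
$$
Passing from $S$ to $U$ moves each pair by at most $(4\kappa y_e^2+y_e^4)^{1/2}\le6\kappa\sqrt{\mathsf W(S)}$. Hence $\sqrt{\mathsf I(U)}\le\sqrt{\mathsf I(S)}+12\kappa\sqrt{\mathsf W(S)}$. Multiplying by $\sqrt{\mu_q}\le1$ proves the first claim.

By Pythagoras, the excess risk of $\beta$ over $\beta^\star$ in environment $e$ is
$$
\|\beta-\beta^{e,S}\|_{\Sigma^e}^2-y_e^2+\|\beta^{e,U}-\beta^\star\|_{\Sigma^e}^2\ \ge\ \tfrac13\|\beta-\beta^\star\|_{\Sigma^e}^2-2y_e^2 .
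$$
Averaging over $e$ proves the second claim. $\square$

We also use a standard concentration bound (Vershynin, 2018, Theorem 4.6.1). For a centered Gaussian vector of dimension $\ell$ with covariance $\Gamma$, and $x>0$ with $\ell+x\le n$, the sample second-moment matrix satisfies $\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{(\ell+x)/n}$ with probability at least $1-2\exp(-x)$.

Take a union bound over environments and over subvectors consisting of $Y^e$ and at most $2q$ covariates. For $r_n\le c_\kappa$, all these errors are at most $C_\kappa r_n$ on an event $\mathcal T$ of probability at least $1-\alpha$.

The vector $(-\beta_S^{e,S},1)/\nu^{e,S}$ is the last column of the inverse covariance matrix of $(X_S^e,Y^e)$. Coefficients and risks are therefore Lipschitz in operator norm on well-conditioned matrices. Also $\|\beta^\star\|\le4\kappa$. So there is $C_0=C_0(\kappa)$ such that on $\mathcal T$, for $|S|\le q$ and $\operatorname{supp}(\beta)\subseteq S$,
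$$
\Big|\sqrt{\widehat{\mathsf I}(S)}-\sqrt{\mathsf I(S)}\Big|\le C_0r_n,\tag{19}
$$
$$
\big|\widehat{\mathcal R}(\beta)-\widehat{\mathcal R}(\beta^\star)-\mathcal R(\beta)+\mathcal R(\beta^\star)\big|\le C_\kappa r_n\big(\|\beta-\beta^\star\|^2+\|\beta-\beta^\star\|\big).\tag{20}
$$

### C.2. Proof of Theorem 3

Work on $\mathcal T$. Since $\mathsf I(S^\star)=0$, (19) gives
$$
\gamma\big(\widehat{\mathsf I}(S)-\widehat{\mathsf I}(S^\star)\big)\ge\tfrac12\gamma\,\mathsf I(S)-2\gamma C_0^2r_n^2\ge8\kappa\,\mathsf W(S)-2\gamma C_0^2r_n^2 .
$$
Combine this with Lemma 9, (20), Young's inequality and $\gamma\ge1$. The objective in (3) at $(\beta,S)$ exceeds its value at $(\beta^\star,S^\star)$ by at least
$$
\frac{\|\beta-\beta^\star\|^2}{24\kappa}-C_1\gamma r_n^2+\lambda_n(|S|-s),
$$
where $C_1$ depends only on $\kappa$. The first term is at least $2\lambda_n|S^\star\setminus S|$. If $\lambda_n\ge2C_1\gamma r_n^2$, the whole expression is at least $\lambda_n(|S\triangle S^\star|-1/2)$. This is positive unless $S=S^\star$. $\square$

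### C.3. Proof of Theorem 4

***Part (1).*** On $\mathcal T$, we have $\widehat{\mathsf I}(S^\star)\le C_0^2r_n^2$, so (4) contains no non-parent. For a parent $k$, Lemma 9 gives $\mathsf I(S)\ge\mu_q\Delta_k/(13\kappa)^2$ whenever $k\notin S$ and $|S|\le q$. If this exceeds $4C_0^2r_n^2$, then $k\in\widehat S(\mathcal E)$ by (19).

***Part (2).*** Let $P$ be the observed model, and let $S$ be as in (2). Define $P'$ by changing only environment $1$. Keep the law of $X_S$ and the conditional law of $X_{S^c}$ given $(X_S,Y)$. Replace the conditional law of $Y$ given $X_S$ by the one from environment $0$. Then $P'$ is Gaussian and satisfies (1) with a parent set contained in $S$.

The change alters the joint precision matrix by $O(\sqrt{\mathsf I(S)})=o(1)$ in operator norm. The covariance eigenvalues of $P$ lie in $[1/9,7]$, so $P'\in\mathcal P_{4,q}$. A valid estimator therefore reports variable $1$ with probability at most $\alpha$ under $P'$.

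The Kullback–Leibler divergence between the laws of the two samples is
$$
\frac n2\bigg[\frac{\nu^{1,S}}{\nu^{0,S}}-1-\log\frac{\nu^{1,S}}{\nu^{0,S}}+\frac{\|\beta^{1,S}-\beta^{0,S}\|^2_{\Sigma^1}}{\nu^{0,S}}\bigg]\le Cn\,\mathsf I(S).
$$
Pinsker's inequality and (2) complete the proof. $\square$

## Appendix D. Proof of Corollary 5

Let $\xi^e$ collect the logarithms of the random factors in environment $e$. Let $h$ vanish on $Y$ and its parents. Dividing each $X_j$ by $\exp(h_j)$ adds $h_i-h_j$ to the logarithmic factor of the edge $i\to j$, and $-h_j$ to that of noise $j$. It leaves the equation of $Y$ unchanged. Write this linear map as $h\mapsto\nabla h$, and note that $\|\nabla\|^2\le2d+1$. Put
$$
t=\min\bigg\{\frac{\delta}{\sqrt{2d+1}},\ \frac{\log2}{\sqrt{2\log(2(m+1)p/\eta)}}\bigg\}.
$$
We can realize $\xi^e=\bar\xi^e+\nabla h^e$, where $h^e\sim\mathcal N(0,t^2I)$ on the non-parents, $\bar\xi^e\sim\mathcal N(0,\delta^2I-t^2\nabla\nabla^\top)$, and all these vectors are independent. Regard the $\bar\xi^e$ as defining the base model, with scales $g_j^e=\exp(h_j^e)$.

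With probability at least $1-\eta$, all scales lie in $[1/2,2]$. Conditional on this event and on the base model, they are independent with densities at most $C/t$. If the observed eigenvalues lie in $[1/\kappa,\kappa]$, then the base eigenvalues lie in $[1/(4\kappa),4\kappa]$. The latter condition depends only on the $\bar\xi^e$. Applying Theorem 1 conditionally, whenever it holds, adds at most $\eta$ to the failure probability. $\square$
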